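# Counting low-weight codewords of regular matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Gibbs distributions on a binary linear code of length $m$, with Hamiltonian $H(x)=\sum_e w_ex_e$ for arbitrary weights $w_e\ge 0$. Sampling reveals only the energies that are likely at some temperature. We study when this suffices to determine the cumulative density of states $N(t)=|\{x: H(x)\le t\}|$ at *every* threshold $t$.

For the cycle codes of regular matroids, which include the cuts and the even subgraphs of any graph, we show that $N(t)$ is always within a factor $m^{O(\log m)}$ of its Chernoff bound. Hence $\log N(t)$ is concave up to an additive $O(\log^2 m)$, and it can be computed to this accuracy in randomized polynomial time. We also obtain a quasi-polynomial randomized approximation scheme for $N(t)$.

As a key subroutine, we show that the random-cluster dynamics for the zero-field Ising ferromagnet mixes in polynomial time on every regular matroid, at all temperatures. This extends the theorem of Guo and Jerrum for graphs. The counting bound then follows from an inequality valid for all binary codes, which bounds the loss in the Chernoff bound by two parameters of the code.

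## 1 Introduction

Let $C\subseteq\mathbb F_2^E$ be a linear code with $m=|E|\ge2$, and let $H(x)=\sum_{e\in E}w_ex_e$ with $w_e\ge0$. For $\beta\ge0$, the Gibbs distribution and the partition function are

$$\mu_\beta(x)=\frac{\mathrm e^{-\beta H(x)}}{Z(\beta)},\qquad Z(\beta)=\sum_{x\in C}\mathrm e^{-\beta H(x)}.$$

When $C$ consists of the cuts of a graph, this is the ferromagnetic Ising model. When $C$ consists of the even subgraphs, it is the high-temperature expansion of that model.

For integer Hamiltonians, Harris and Kolmogorov [14] showed how to estimate the density of states $c_k=|H^{-1}(k)|$ from Gibbs samples. Their guarantee covers the indices $k$ at which

$$\Delta(k)=\sup_\beta\mu_\beta(H=k)$$

is not too small. A black-box method needs such a restriction, because a first-order phase transition hides a whole range of energies at all temperatures. In the applications of [14], the restriction is removed by log-concavity of the sequence $c_k$.

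Weight distributions of codes are not log-concave in general, and even for cuts it is NP-hard to decide whether $c_k>0$. We therefore consider the cumulative counts and their Chernoff bounds:

$$N(t)=|\{x\in C:H(x)\le t\}|,\qquad N^*(t)=\inf_{\beta\ge0}Z(\beta)\mathrm e^{\beta t}.$$

We have $N(t)\le N^*(t)$, and $\log N^*$ is concave. The ratio $N^*(t)/N(t)$ measures how well the threshold $t$ is hidden from Gibbs sampling. For general codes it can be exponential in $m$.

We call $C$ *regular* if it is the cycle space of a regular matroid. Equivalently, $C=\{x:Ax\equiv0\pmod 2\}$ for a totally unimodular matrix $A$. This class is closed under duality, shortening and puncturing.

**Applications and related work.** Densities of states are widely estimated in physics by the Wang–Landau algorithm [25], and their non-concavity is used to detect first-order transitions [18]. For the Ising ferromagnet on a graph, Jerrum and Sinclair [15] gave an FPRAS for $Z(\beta)$. Guo and Jerrum [12] proved that the random-cluster dynamics mixes rapidly; see also [5]. Goldberg and Jerrum [9] extended the FPRAS to regular matroids. Their algorithm works through Seymour's decomposition [21], and does not analyze a Markov chain on the whole matroid. These results concern $Z(\beta)$ and do not determine $N(t)$.

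For thresholds within a constant factor of the minimum nonzero weight, polynomial bounds are known on the number of cuts [16], cycles [23] and circuits of regular matroids [13]. Chandrasekaran, Chekuri and Zhu [2] recently analyzed random deletion in the last setting. At general thresholds, even the code $C=\mathbb F_2^E$ gives the problem of counting knapsack solutions [4, 19].

### 1.1 Our contribution

Our main result is that regular codes hide no threshold by more than a quasi-polynomial factor.

**Theorem 1.** *For every regular code, all non-negative weights and every $t\ge0$,*

$$N(t)\le N^*(t)\le m^{O(\log m)}\,N(t),$$

*where the implied constant is absolute.*

The proof and our algorithms both use the random-cluster measure. For $\omega\subseteq E$, let $C[\omega]$ be the subcode of words supported in $\omega$. For $p\in(0,1]^E$, define

$$\phi(\omega)\ \propto\ |C[\omega]|\,\pi(\omega),\qquad \pi(\omega)=\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e).$$

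The *random-cluster dynamics* picks a uniformly random element and resamples its membership in $\omega$ from the conditional law under $\phi$.

**Theorem 2.** *For every regular code and every $p\in(0,1]^E$, the random-cluster dynamics started from $\pi$ is within total variation distance $\delta$ of $\phi$ after $m^{O(1)}\log(2/\delta)$ steps.*

Call $\hat y$ an $\varepsilon$-estimate of $y$ if $|\log\hat y-\log y|\le\varepsilon$. The problem $P_{\rm count}$ is to compute an $\varepsilon$-estimate of $N(t)$ with probability at least $3/4$, given $\varepsilon\in(0,1)$. The input consists of a generator matrix and non-negative integers $w_e,t$ in binary. We write $L$ for its length.

**Theorem 3.** *For regular codes there are randomized algorithms which*

*(a) compute $\log N(t)$ within an additive $O(\log^2m)$, with probability $3/4$, in time $\mathrm{poly}(L)$;*

*(b) solve $P_{\rm count}$ in time $m^{O(\log m)}\mathrm{poly}(L,1/\varepsilon)$;*

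*(c) sample a uniform codeword of weight at most $t$, within total variation distance $\delta$, in time $m^{O(\log m)}\mathrm{poly}(L,\log(1/\delta))$.*

The algorithms never compute a decomposition of the matroid. For cuts, and for even subgraphs of graphs of bounded genus, the factor $m^{O(\log m)}$ improves to a polynomial (Section 8). We do not know whether it is polynomial for all regular codes.

### 1.2 Algorithm overview

The counting algorithm is importance sampling at a temperature that nearly attains $N^*(t)$. Its analysis has three parts.

**Splitting the code.** We use Seymour's theorem to divide $E$ into blocks of size at most $3m/4$. Either there are two blocks which interact through at most five bits, or the blocks of $C$ or $C^\perp$ interact through a network of maximum degree three. Aprile and Fiorini [1] used a similar decomposition around a central piece for extended formulations.

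**Recursing on blocks.** The recursion has logarithmic depth, so a polynomial loss at each level would not give Theorem 2. We lose only a factor $O(i)$ on the $i$-th largest block, which has at most $m/i$ elements. To achieve this, we start each cycle of a Jerrum–Sinclair canonical path at its largest block. The same ordering gives a basis of the code whose total weight is $O(\log m)$ times the weight of $E$.

**From mixing to counting.** We force each coordinate $e$ to zero at rate $w_e$. For cuts, this is Karger's contraction process. Rapid mixing shows that, under the random-cluster measure, the mean weight of the surviving code has a polynomial chance of being about to cross $t$. The loss accumulated before then is governed by the average of $t-H(x)$ over surviving words of weight at most $t$. We bound this average by a logarithmic Sobolev inequality in a light basis.

### 1.3 Miscellaneous formulas and definitions

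We identify a binary vector with its support, and write $w(S)=\sum_{e\in S}w_e$. The *support* of a code $D$ is the union of its words, and $W(D)$ is the weight of the support. The mean of $H$ over $D$ is $W(D)/2$.

- Let $p_e=\mathrm e^{-\beta w_e}$. Then $\phi$ has normalizing constant $Z(\beta)$. If $\omega\sim\phi$ and $x$ is uniform in $C[\omega]$, then $x\sim\mu_\beta$; this is the coupling of [10]. In particular, $\mu_\beta(x_e=0)\ge1/2$.

- For uniform $x\in D$, the quantity
$$\mathbb E\exp\Big(\sum_eu_e(\tfrac12-x_e)\Big)\tag{1}$$
is non-decreasing in each coordinate of $u\ge0$. Indeed, every product of signs $(-1)^{x_e}$ has mean $0$ or $1$, so the power series has non-negative coefficients. This is Griffiths' inequality.

- For linear codes $R\subseteq\mathbb F_2^E\times\mathbb F_2^P$ and $Y\subseteq\mathbb F_2^P$, the duality between puncturing and shortening gives
$$\{x:\exists y\in Y,\ (x,y)\in R\}^\perp=\{x:\exists y\in Y^\perp,\ (x,y)\in R^\perp\}.\tag{2}$$

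- For $B\subseteq E$, let $\lambda(B)=\dim C-\dim C[B]-\dim C[E\setminus B]$. This is the matroid connectivity function. It is the same for $C$ and $C^\perp$.

**Lemma 4.** *If $W(D)\le2t$, then at least $|D|/(2m)$ words of $D$ have weight at most $t$.*

*Proof.* Assume $W=W(D)>0$, and let $d=W/2-H(x)$ for uniform $x\in D$. The coordinates have non-negative covariances, so $\mathbb Ed^2\ge W^2/(4m)$. Since $\mathbb Ed=0$ and $|d|\le W/2$, we also have $\mathbb Ed^2\le W\,\mathbb Ed_+\le\frac12W^2\,\mathbb P[d>0]$. ∎

## 2 Main parameters and subroutines

We state the three main ingredients here and prove them in later sections.

**Expansion.** Let $f$ be a real function on the subsets of $E$, and let $B\subseteq E$. Draw $\omega\sim\phi$, and obtain $\omega^B$ by resampling the coordinates in $B$ from their conditional law given $\omega\setminus B$. Set

$$\mathcal D_B(f)=\mathbb E\,|f(\omega)-f(\omega^B)|.$$

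Let $\kappa(C)$ be the least $\kappa\ge1$ such that

$$\mathcal D_E(f)\le\kappa\sum_{e\in E}\mathcal D_{\{e\}}(f)\tag{3}$$

for all $f$ and all $p\in(0,1)^E$. By continuity, (3) also holds when some $p_e=1$. Letting $p_e\to0$ outside $S$ shows that $\kappa(C[S])\le\kappa(C)$.

**Theorem 5.** *Every regular code satisfies $\kappa(C)\le m^{25}$.*

**Light bases.** Let $b(C)$ be the least $b\ge1$ with the following property: for every $S\subseteq E$ and every $u\in\mathbb R_{\ge0}^E$, the code $C[S]$ has a basis $g_1,\dots,g_k$ with $\sum_iu(g_i)\le b\,u(E)$.

**Theorem 6.** *Every regular code satisfies $b(C)\le1+180\log_2m$.*

**The Chernoff bound.** These two parameters control the loss for an arbitrary code.

**Theorem 7.** *Let $C$ be any binary linear code, with $\kappa=\kappa(C)$ and $b=b(C)$. For all non-negative weights and every $t\ge0$,*

$$N^*(t)\le(8\kappa m)^2(3m)^{6b}\,N(t).$$

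Theorem 1 follows at once from Theorems 5, 6 and 7.

## 3 Solving $P_{\rm count}$

*Proof of Theorem 2.* Let $f$ be the indicator of an event $A$ with $\phi(A)\le1/2$. The stationary flow out of $A$ equals $\frac1{2m}\sum_e\mathcal D_{\{e\}}(f)$, and $\mathcal D_E(f)\ge\phi(A)$. So the conductance is at least $1/(2\kappa m)$, and the spectral gap is at least $1/(8\kappa^2m^2)$ by [22].

The transition operator is an average of orthogonal projections, so it has no negative eigenvalues. Also $\pi\le2^m\phi$. Hence $O(\kappa^2m^2(m+\log(1/\delta)))$ steps suffice, and Theorem 5 applies. ∎

Each step needs only Gaussian elimination. With the coupling of Section 1.3, we get a polynomial-time sampler for $\mu_\beta$ on every code $C[S]$. Its cost is polylogarithmic in the inverse sampling error, including the error from rounding the $p_e$. By the usual coupling argument we may treat the samples as exact.

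The sampler also estimates $Z(\beta)$. Remove the elements from $S=E$ one at a time. Each removal multiplies the partition function of $C[S]$ by a marginal probability in $[1/2,1]$, and the final partition function is $1$. These $m$ marginals can be estimated by sampling.

If $t=0$, we replace it by $1/2$, which does not change $N(t)$ for integer weights. Let $R$ be a known upper bound on $N^*(t)/N(t)$.

**Algorithm 1:** Solving $P_{\rm count}$.

1. For each $\beta\in\{0,1/t,\dots,m/t\}$, compute an $\varepsilon/4$-estimate $\hat Z(\beta)$ of $Z(\beta)$, with total failure probability at most $1/8$.
2. Choose the value $\beta$ which minimizes $\hat Z(\beta)\mathrm e^{\beta t}$.
3. Draw $\Theta(R/\varepsilon^2)$ samples from $\mu_\beta$. Let $\hat Y$ be the empirical mean of $Y(x)=\mathrm e^{\beta(H(x)-t)}\mathbf 1[H(x)\le t]$.
4. Return $\hat Z(\beta)\mathrm e^{\beta t}\hat Y$.

*Proof of Theorem 3.* For $\beta>m/t$ we have $Z(\beta)\mathrm e^{\beta t}>\mathrm e^m>Z(0)$. So $N^*(t)$ is attained in $[0,m/t]$. Rounding the minimizer up to the grid costs at most a factor $\mathrm e$. Thus the value chosen in line 2 satisfies

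$$N^*(t)\le Z(\beta)\mathrm e^{\beta t}\le\mathrm e^2N^*(t).$$

Together with Theorem 1, this proves (a).

We have $0\le Y\le1$ and $\mathbb EY=N(t)/(Z(\beta)\mathrm e^{\beta t})\ge1/(\mathrm e^2R)$. Chebyshev's inequality proves (b).

For (c), reduce the failure probability of line 1 to $\delta/3$, and accept a sample $x$ with probability $Y(x)$. An accepted sample is uniform among the words of weight at most $t$. After $O(R\log(2/\delta))$ trials, the probability that none was accepted is at most $\delta/3$. ∎

## 4 Splitting a regular code

A *network* for a code $D\subseteq\mathbb F_2^E$ is a loopless multigraph of maximum degree three, whose edges we call *wires*, together with the following data:

- a partition of $E$ into blocks $B_v$, one for each node $v$, where empty blocks are allowed;
- for each node $v$, a linear code $L_v\subseteq\mathbb F_2^{B_v}\times\mathbb F_2^{\delta(v)}$, every word of which has an even number of ones on the incident wires $\delta(v)$.

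We require that $x\in D$ if and only if some labeling $y$ of the wires satisfies $(x|_{B_v},y|_{\delta(v)})\in L_v$ for all $v$. This is a special kind of normal realization in the sense of Forney [7].

If $y$ vanishes on $\delta(v)$, then $x|_{B_v}\in D[B_v]$. The labels on $\delta(v)$ range over a space of dimension at most two, so $\lambda(B_v)\le2$.

A *parity node* has an empty block and allows every even pattern on its wires. We may use parity nodes of any degree, since each can be replaced by a tree of parity nodes of degree three.

We use Seymour's theorem in the tree form due to Dinitz and Kortsarz [3]; see also [6].

**Theorem 8** ([21, 3]). *For every regular code $C\subseteq\mathbb F_2^E$ there is a tree whose nodes are binary matroids, with the following properties.*

*(i) Each node is graphic, is cographic, or is obtained from the rank-5 matroid $R_{10}$ by deleting elements and adding parallel elements.*

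*(ii) Non-adjacent nodes share no elements. Adjacent nodes share nothing, one element, or three elements forming a circuit of both.*

*(iii) $E$ is the set of unshared elements, and $C$ consists of the restrictions to $E$ of the vectors which lie in the cycle space of every node.*

**Lemma 9.** *For every regular code with $m\ge2$, one of the following holds.*

*(a) There is a set $B$ with $m/4\le|B|\le3m/4$ and $\lambda(B)\le5$.*

*(b) $C$ or $C^\perp$ has a network in which every block has size at most $m/2$.*

*Proof.* Choose a node $M$ of the tree such that each component left by its removal holds at most $m/2$ elements of $E$. Divide $E$ into *parts*: one for each such component, and a singleton for each element of $E$ in $M$. Every part has size at most $m/2$.

The *port* $P_X$ of a part $X$ is the set of elements its component shares with $M$. For a singleton from $M$, the port is a copy of that element. The ports partition the ground set of $M$, and each is empty, a single element, or a three-element circuit. By Theorem 8(iii), there are linear codes $R_X$ such that

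$$C=\{x:\ \text{some cycle }y\text{ of }M\text{ has }(x|_X,y|_{P_X})\in R_X\text{ for all }X\}.\tag{4}$$

**Case 1: $M$ has rank at most 5.** Let $B$ be a union of parts. The restriction of $y$ to their ports has a syndrome in $\mathbb F_2^5$. When this syndrome vanishes, $x|_B\in C[B]$. So $\lambda(B)\le5$. Adding parts until $|B|\ge m/4$ gives (a).

**Case 2: $M$ is graphic.** Here $y$ ranges over the even subgraphs of a graph $G$, and each non-empty port is an edge or a triangle. Make each vertex of $G$ a parity node. Make each part $X$ a node, with one wire to each vertex incident to $P_X$. Its local code is the image of $R_X$ under the map which replaces $y|_{P_X}$ by its degree parities. This gives (b).

**Case 3: $M$ is cographic.** Assume that (a) fails. By (2), the code $C^\perp$ has the form (4) with relations $R_X^\perp$, where $y$ ranges over the even subgraphs of a graph $G$. The three-element ports are minimal cuts.

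Make $G$ connected by identifying one vertex from each component. Then contract its bridges, and repeatedly contract one edge of a two-edge cut. These operations induce a bijection on even subgraphs, under which each old coordinate is identically zero or equals a remaining coordinate. So we may assume that $G$ is 3-edge-connected, and that each port is empty, one edge, or a three-edge cut. Ports may now overlap.

Two three-edge cuts $\delta(S),\delta(S')$ cannot cross. If they did, submodularity would force $|\delta(S\cap S')|=|\delta(S\setminus S')|=3$, making $|\delta(S)|$ even.

Say that a part *touches* $S$ if every edge of its port has an end in $S$. If $|\delta(S)|=3$, then every part touches $S$ or its complement $\bar S$, because three-edge cuts do not cross. Call a union $B$ of parts *$S$-admissible* if its parts touch $S$ and all other parts touch $\bar S$. If $y$ vanishes on $\delta(S)$, it splits into even subgraphs on the two sides, and so $x|_B\in C^\perp[B]$. Hence $\lambda(B)\le2$.

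Since (a) fails, every admissible set has size less than $m/4$ or greater than $3m/4$. We can pass between any two $S$-admissible sets by moving one part at a time, and each move changes the size by at most $m/2$. So either all $S$-admissible sets have size less than $m/4$, or all $\bar S$-admissible sets do. Call the corresponding side *light*. The parts touching a light side have total size less than $m/4$.

Two light sides $S,S'$ cannot cover all vertices, since every part would then touch one of them. As they do not cross, they are nested or disjoint. Therefore the maximal light sides are disjoint.

Contract each maximal light side $S$ to a node with three wires. Assign to it every part whose port is an edge inside $S$, or a three-edge cut with light side contained in $S$. Its local code consists of the values on these parts and on $\delta(S)$ which extend to the edges inside $S$, with all degrees in $S$ even and all assigned relations satisfied.

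Make the other vertices of $G$ parity nodes. For each unassigned part whose port is one edge, subdivide that edge by a node for the part. Parts with empty ports become isolated nodes, and any loops are subdivided by parity nodes. This network for $C^\perp$ satisfies (b). ∎

From now on, the nodes of a network are ordered as $v_1,v_2,\dots$ by non-increasing block size, and $B_i=B_{v_i}$. In case (b) we have

$$|B_i|\le m/\max\{2,i\}.\tag{5}$$

## 5 Proof of Theorem 5: expansion

We start with three observations about $\phi$.

First, given $\omega\setminus B$, the law of $\omega\cap B$ is the random-cluster measure of the projection of $C[\omega\cup B]$ onto $B$. This code is regular whenever $C$ is.

Second, $|C^\perp[E\setminus\omega]|=2^{|E\setminus\omega|}|C[\omega]|/|C|$. So complementation maps $\phi$ to the random-cluster measure of $C^\perp$ with parameters $p_e^*$ given by $p_e^*/(1-p_e^*)=(1-p_e)/(2p_e)$. It preserves every quantity $\mathcal D_B$.

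Third, for independent $\omega,\omega'\sim\phi$, define

$$\widetilde{\mathcal D}_B(f)=\mathbb E\,\big|f(\omega)-f\big((\omega\setminus B)\cup(\omega'\cap B)\big)\big|.$$

The subcode $C[\omega\cap B]\oplus C[\omega\setminus B]$ has index at most $2^{\lambda(B)}$ in $C[\omega]$. So every conditional law on $B$ is within a factor $2^{\lambda(B)}$ of the random-cluster measure of $C[B]$. The marginal law on $B$ is an average of the conditional laws, and therefore

$$\widetilde{\mathcal D}_B(f)\le4^{\lambda(B)}\,\mathcal D_B(f).\tag{6}$$

The next argument adapts the canonical paths of [15, 12]. What matters for us is the dependence on $i$.

**Lemma 10.** *If $C$ or $C^\perp$ has a network, then $\mathcal D_E(f)\le\sum_i144\,i\,\mathcal D_{B_i}(f)$.*

*Proof.* By duality, we may assume that the network is for $C$.

A *state* $s$ assigns to each node $v$ a triple $(x_v,y_v,\omega_v)$, where $(x_v,y_v)\in L_v$ and $x_v\subseteq\omega_v\subseteq B_v$. Write $\omega(s)=\bigcup_v\omega_v$. The *defects* of $s$ are the wires whose two ends receive different labels.

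Let $h$ be the number of wire labelings that realize the zero codeword. For fixed $\omega$, the states form a vector space on which the defect set is a linear map. Its kernel has size $h|C[\omega]|$, and no fiber is larger. Set $\nu(s)=\pi(\omega(s))/(hZ)$, where $Z$ is the normalizing constant of $\phi$. For every set $J$ of wires,

$$\sum_{s:\ \omega(s)=\omega,\ \mathrm{defects}(s)=J}\nu(s)\le\phi(\omega),\tag{7}$$

with equality when $J=\emptyset$.

Draw independent defect-free states $s,s'$ from $\nu$. The wires on which they differ form an even subgraph of a graph of maximum degree three, and hence a family of node-disjoint cycles. Exchange the triples of $s$ and $s'$ one node at a time. First process the cycles in a fixed order, traversing each in a fixed direction *from its node of least index*. Then process the remaining nodes. This turns $s$ into $s'$.

Let $(r,r')$ be the pair just before the exchange at $v_i$. The two states have the same defect set $J$. If $J$ is non-empty, it consists of one wire at $v_i$ and one wire at the starting node $v_j$ of the current cycle, where $j<i$. So there are at most $1+9(i-1)\le9i$ possibilities for $J$.

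Exchanges preserve the difference of the two labelings at each node. Thus $(r,r')$ determines the cycles, the order of exchanges, and finally $(s,s')$. Moreover, $\nu(s)\nu(s')=\nu(r)\nu(r')$. Applying (7) to both states and summing over $J$, we see that the exchange at $v_i$ changes $f(\omega(r))$ by at most $9i\,\widetilde{\mathcal D}_{B_i}(f)$ in expected absolute value.

Now sum over $i$, and use (6) with $\lambda(B_i)\le2$. ∎

*Proof of Theorem 5.* We use induction on $m$, where length one is trivial. By the first observation, every proper subset $B$ satisfies

$$\mathcal D_B(f)\le|B|^{25}\sum_{e\in B}\mathcal D_{\{e\}}(f).$$

In case (a) of Lemma 9, replace $\omega$ by an independent copy, first on $B$ and then on $E\setminus B$. By (6),

$$\mathcal D_E\le\widetilde{\mathcal D}_B+\widetilde{\mathcal D}_{E\setminus B}\le2^{10}\big(\mathcal D_B+\mathcal D_{E\setminus B}\big).$$

The claim follows because $2^{10}(3/4)^{25}<1$.

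In case (b), it follows from Lemma 10 and (5), because $144i\le\max\{2,i\}^{25}$. ∎

## 6 Proof of Theorem 6: light bases

It suffices to find light generating sets, since each contains a basis. The first step of the next proof is the standard greedy construction of cycle bases [20, 17]. The second step makes the bound depend on the position of each edge in a given order.

**Lemma 11.** *Let a multigraph have edges $e_1,e_2,\dots$ and weights $u\ge0$. Its cycle space is generated by simple cycles of total weight at most $16\sum_iu(e_i)\log_2(2i)$.*

*Proof.* First consider a graph whose cycle space has dimension at most $k$, where $k\ge1$. While it contains a cycle, delete its bridges and isolated vertices, and suppress its vertices of degree two. The result has a loop, or it has minimum degree three and at most $2k$ vertices. In either case it has a cycle with at most $2\log_2(4k)$ edges.

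Record this cycle, delete the path represented by its heaviest edge, and repeat. The recorded cycles generate the cycle space. Charging each cycle to its deleted path shows that their total weight is at most $2\log_2(4k)$ times the weight of the graph.

Now let $n_0=1$ and $n_j=2^{2^j}$ for $j\ge1$. Let $G_j$ consist of the edges with index at least $n_j$. Apply the first step to the union of $G_j\setminus G_{j+1}$ and a spanning forest of $G_{j+1}$. Its cycle space has dimension less than $n_{j+1}$, so the cost is at most $8\cdot2^ju(G_j)$.

These cycles, together with the cycle space of $G_{j+1}$, generate the cycle space of $G_j$. Take their union over $j$. An edge $e_i$ with $n_j\le i<n_{j+1}$ is charged a factor at most $16\cdot2^j\le16\log_2(2i)$. ∎

*Proof of Theorem 6.* Each $C[S]$ is regular, so it suffices to find a generating set for $C$ itself. We use induction on $m$, where length one is trivial. Take the blocks from Lemma 9, and the bases of their subcodes given by induction. It remains to generate $C$ modulo these subcodes.

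In case (a), five more words suffice, of total weight at most $5u(E)$. The claim follows because $5\le180\log_2(4/3)$.

In case (b), a word with wire labeling zero lies in $\bigoplus_vC[B_v]$. So it suffices to generate the labelings which realize some word. We lift each generating labeling to a word which is zero on every block whose wires are all labeled zero.

Suppose the network is for $C$. The projection of $L_v$ onto its wires is a space of even vectors of length at most three. Such a space contains all even vectors on its support. Hence the possible labelings form the cycle space of a subgraph of the network.

Give the wire $vv'$ weight $u(B_v)+u(B_{v'})$, and order the wires by their end of least index. Wires at $v_i$ have position at most $3i$. By Lemma 11, the lifted generators have total weight at most

$$\sum_i48\log_2(6i)\,u(B_i).\tag{8}$$

Suppose instead that the network is for $C^\perp$. Apply (2), with $Y$ the self-dual code which says that the two ends of each wire agree. Then $C$ is described by the same graph with local codes $L_v^\perp$.

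The projection of $L_v^\perp$ onto its wires contains the all-ones vector. Its dual is therefore a space of even vectors of length at most three, and is spanned by vectors of weight two. So the only constraints on a labeling are equalities between wires. The indicators of the resulting equivalence classes generate the possible labelings. Each node meets at most three classes, so the cost is at most $3u(E)$, which is less than (8).

Finally, $48\log_2(6i)\le180\log_2\max\{2,i\}$ for all $i\ge1$. With (5), this completes the induction. ∎

## 7 Proof of Theorem 7: reversing the Chernoff bound

In this section $C$ is an arbitrary binary code. If $t=0$, then $N^*(t)=N(t)$. If $W(C)\le2t$, the theorem follows from Lemma 4. So assume $0<2t<W(C)$.

For a code $D=C[S]$, let $N_D\ge1$ be the number of its words of weight at most $t$, and let $Z_D$ be its partition function. Define

$$K(D)=\frac{W(D)}2-t,\qquad\ell(D)=\log\frac{|D|}{N_D},\qquad\rho(D)=\frac1{N_D}\sum_{x\in D}(t-H(x))_+.$$

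Thus $\rho(D)$ is the mean undershoot of the words being counted.

### 7.1 The mean undershoot

We apply a logarithmic Sobolev inequality to a function supported on a Hamming ball. This is in the spirit of the Faber–Krahn arguments for codes in [8].

**Lemma 12.** *Suppose $\ell(D)>0$. For $\tau>0$, let $\Lambda(\tau)=\log\big(Z_D(\tau)\mathrm e^{\tau W(D)/2}/|D|\big)$. Then*

$$\rho(D)\le\frac{2b}\tau\Big(1+\frac{\Lambda(\tau)}{\ell(D)}\Big).$$

*Proof.* Expectations without a subscript are over uniform $x\in D$. Let $f=(t-H)_+$, which is non-zero at $x=0$. A basis $g_1,\dots,g_k$ identifies $D$ with a discrete cube. Gross's inequality [11] states that

$$\mathbb E\Big[f^2\log\frac{f^2}{\mathbb Ef^2}\Big]\le\frac12\sum_i\mathbb E\big(f(x)-f(x+g_i)\big)^2.$$

Since $f$ is a non-increasing 1-Lipschitz function of $H$,

$$\big(f(x)-f(x+g)\big)^2\le\big(f(x)-f(x+g)\big)\big(H(x+g)-H(x)\big).$$

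By symmetry, the mean of the right side is $4\,\mathbb E\big[f(x)\sum_{e\in g}w_e(\frac12-x_e)\big]$.

By the definition of $b$ and the minimax theorem, there is a random basis in which each coordinate $e$ lies in at most $b$ words in expectation. Write this expectation as $b\theta_e$. Then $0\le\theta_e\le1$, and $\theta_e=0$ outside the support of $D$. Put $d(x)=\sum_e\theta_ew_e(\frac12-x_e)$. Averaging over the basis gives

$$\mathbb E\Big[f^2\log\frac{f^2}{\mathbb Ef^2}\Big]\le2b\,\mathbb E[fd].\tag{9}$$

For $q>0$, let $\nu_q$ be the distribution proportional to $f^q$, and let $h_q$ be its relative entropy with respect to the uniform distribution on $D$. The derivative of $h_q$ is $q\operatorname{Var}_{\nu_q}(\log f)\ge0$, and $\nu_1$ is supported on at most $N_D$ words. Therefore $h_2\ge h_1\ge\ell(D)$.

The variational formula for relative entropy, followed by the monotonicity of (1), gives

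$$\tau\,\mathbb E_{\nu_1}d\le h_1+\log\mathbb E\,\mathrm e^{\tau d}\le h_1+\Lambda(\tau).$$

Also $\Lambda(\tau)\ge0$ by Jensen's inequality. By Cauchy–Schwarz and (9),

$$\rho(D)\le\frac{\mathbb Ef^2}{\mathbb Ef}\le\frac{2b\,\mathbb E_{\nu_1}d}{h_2}\le\frac{2b}\tau\cdot\frac{h_1+\Lambda(\tau)}{h_2}.$$

The claim follows. ∎

### 7.2 A potential for random deletion

Delete each element $e$ at an independent exponential time of rate $w_e$. Let $\omega_s$ be the set surviving at time $s$, and let $C_s=C[\omega_s]$. A word $x$ survives to time $s$ with probability $\mathrm e^{-sH(x)}$. The process $C_s$ has generator

$$\mathcal LF(D)=\sum_ew_e\big(F(D_e)-F(D)\big),\qquad D_e=\{x\in D:x_e=0\},$$

where the sum is over the support of $D$. For these elements, $|D_e|=|D|/2$.

Set $a=2b$ and $\ell_0=\max\{a,\log(8\kappa m)\}$. For $z\in(0,1]$, define

$$g(z)=\begin{cases}z\log^a(1/z)&\text{if }z\le\mathrm e^{-\ell_0},\\ \mathrm e^{-\ell_0}\ell_0^a&\text{otherwise.}\end{cases}$$

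Since $\ell_0\ge a\ge1$, this function is concave and non-decreasing. Our potential is

$$\Psi(D)=|D|\,g(N_D/|D|).$$

**Lemma 13.** *Let $\tau>0$. Suppose that $K(D)>0$ and $Z_D(\tau)\mathrm e^{\tau t}\le\mathrm e^{\ell_0}|D|$. Then*

$$\mathcal L\Psi(D)\le-\big(t-\min\{t,4b/\tau\}\big)\,\Psi(D).$$

*Proof.* We omit the argument $D$. If $\ell\le\ell_0$, then $g$ is at its maximum. So $\Psi(D_e)\le\Psi/2$, and $\mathcal L\Psi\le-W\Psi/2\le-t\Psi$.

Suppose $\ell>\ell_0$. Put $z=N_D/|D|$ and $z_e=N_{D_e}/|D_e|$. The words of weight at most $t$ have mean weight $t-\rho$. Hence $\sum_ew_eN_{D_e}=N_D(W-t+\rho)$, or equivalently

$$\sum_ew_e(z_e-z)=2z(K+\rho).$$

By concavity, $g(z_e)\le g(z)+g'(z)(z_e-z)$. Since $zg'(z)/g(z)=1-a/\ell$, we obtain

$$\frac{\mathcal L\Psi}\Psi\le-\frac W2+\Big(1-\frac a\ell\Big)(K+\rho)=-t+\rho-\frac a\ell(K+\rho).$$

The second hypothesis says that $\Lambda(\tau)\le\tau K+\ell_0$. So Lemma 12 gives $\rho\le aK/\ell+4b/\tau$. We also have $\rho\le t$. Substituting each of these two bounds proves the claim. ∎

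### 7.3 Choosing the temperature

Take $p_e=\mathrm e^{-\beta w_e}$, and consider the event $A=\{\omega:K(C[\omega])\le0\}$. It is closed under taking subsets. Its probability under $\phi$ is continuous in $\beta$, equals $0$ at $\beta=0$, and tends to $1$ as $\beta\to\infty$. Fix $\beta>0$ with $\phi(A)=1/2$.

Let $\partial A$ consist of the sets $\omega\notin A$ such that $\omega-e\in A$ for some $e$.

**Proposition 14.** *We have $\phi(\partial A)\ge1/(4\kappa m)$ and $\beta t\le2m$. Every $\omega\in\partial A$ satisfies $\ell(C[\omega])\le\ell_0$.*

*Proof.* For the indicator $f$ of $A$, we have $\mathcal D_E(f)=1/2$ and $\mathcal D_{\{e\}}(f)\le2\phi(\partial A)$. So (3) gives the first claim.

By the coupling, $\mathbb E_{\mu_\beta}H=\mathbb E_\phi W(C[\omega])/2\ge t/2$. On the other hand, $\beta\,\mathbb E_{\mu_\beta}H$ is the entropy of $\mu_\beta$ minus $\log Z(\beta)$, which is at most $m$. This gives the second claim.

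Finally, if $\omega-e\in A$, then Lemma 4 applies to $C[\omega-e]$, which has index at most two in $C[\omega]$. Hence $\ell(C[\omega])\le\log(4m)\le\ell_0$. ∎

*Proof of Theorem 7.* Run the deletion process until time $\beta$. For every event $F$,

$$\mathbb E\big[|C_\beta|;\ \omega_\beta\in F\big]=Z(\beta)\,\phi(F).$$

The process $M_s=Z_{C_s}(\beta-s)$ is the conditional expectation of $|C_\beta|$ given the history to time $s$. It is therefore a martingale with mean $Z(\beta)$. Let $T$ be the first time $s\in[0,\beta]$ at which

$$M_s\mathrm e^{(\beta-s)t}\ge\mathrm e^{\ell_0}|C_s|,$$

and put $T=\infty$ if there is none. We first show that paths with $T\le\beta$ contribute little.

We have $\mathcal L|D|=-W(D)|D|/2$, and $K(C_s)$ never increases. So $\mathrm e^{st}|C_s|\mathbf 1[K(C_s)>0]$ is a supermartingale. By optional stopping,

$$\begin{aligned}\mathbb E\big[|C_\beta|;\ K(C_\beta)>0,\ T\le\beta\big]&\le\mathbb E\big[\mathrm e^{-(\beta-T)t}|C_T|;\ T\le\beta\big]\\&\le\mathrm e^{-\ell_0}\,\mathbb E[M_T;\ T\le\beta]\le\frac{Z(\beta)}{8\kappa m}.\end{aligned}$$

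Together with Proposition 14, this gives

$$\mathbb E\big[|C_\beta|;\ \omega_\beta\in\partial A,\ T=\infty\big]\ge\frac{Z(\beta)}{8\kappa m}.\tag{10}$$

Now consider the process

$$U_s=\Psi(C_s)\exp\Big(st-\int_0^s\min\Big\{t,\frac{4b}{\beta-r}\Big\}\,dr\Big).$$

Stop it at $T$ or when $K(C_s)\le0$, whichever comes first. By Lemma 13, the stopped process is a non-negative supermartingale on $[0,\beta]$. Since $\beta t\le2m$ and $b\ge1$, the integral is at most $4b(1+\log m)$.

On the event in (10), the process is never stopped, and $\Psi(C_\beta)=|C_\beta|\mathrm e^{-\ell_0}\ell_0^a$ by Proposition 14. Therefore

$$\Psi(C)\ge\mathrm e^{\beta t}\,(\mathrm em)^{-4b}\,\mathrm e^{-\ell_0}\ell_0^a\,\frac{Z(\beta)}{8\kappa m}.$$

Since $\ell(C)\le m$, we have $\Psi(C)\le N(t)(m\ell_0)^a$. Also $\mathrm e^{\ell_0}\le8\kappa m\,\mathrm e^{2b}$. Combining these bounds,

$$N^*(t)\le Z(\beta)\mathrm e^{\beta t}\le(8\kappa m)^2(\mathrm em)^{6b}N(t).\qquad∎$$

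## 8 Applications

### 8.1 Which coefficients are visible

For integer weights and $\beta$ ranging over $[0,\infty)$, we have $\Delta(k)=c_k/N^*(k)$. Theorem 1 thus describes the visibility parameter of [14] without reference to temperature.

**Corollary 15.** *For a regular code with non-negative integer weights, and every integer $k\ge0$,*

$$m^{-O(\log m)}\,\frac{c_k}{c_0+\dots+c_k}\le\Delta(k)\le\frac{c_k}{c_0+\dots+c_k}.$$

Up to this factor, a coefficient can be hidden only because it is small compared with the coefficients below it.

### 8.2 Polynomial cases

**Corollary 16.** *For the cuts of any graph, and for the even subgraphs of graphs of bounded Euler genus, $N^*(t)\le m^{O(1)}N(t)$ for all non-negative weights and all $t\ge0$. In these cases $P_{\rm count}$ has an FPRAS.*

*Proof.* Subdividing each edge gives a network for the even subgraphs in which every block has size at most one. The cuts form the dual code. So Lemma 10 gives $\kappa\le144m$ in both cases.

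Shortening a cut code contracts edges, and the cuts around single vertices generate the resulting code. Each edge lies in at most two of them, so $b\le2$.

Shortening the code of even subgraphs deletes edges. On a surface of Euler genus $\gamma$, the face boundaries and at most $\gamma$ further cycles generate the resulting code. So $b\le2+\gamma$.

Now apply Theorem 7 and Algorithm 1. ∎

### 8.3 Additional parity checks

**Corollary 17.** *For each fixed $r$, Theorems 1–3 remain valid for codes obtained from a regular code by imposing $r$ arbitrary homogeneous parity checks. The implied constants then depend on $r$.*

*Proof.* Let $C'$ be such a subcode of $C$. Their random-cluster measures are within a factor $2^r$ of each other. Hence $\mathcal D_E$ changes by at most a factor $4^r$. The coefficient of $|f(\omega)-f(\omega+e)|$ in $\mathcal D_{\{e\}}$ is the harmonic mean of $\phi(\omega)$ and $\phi(\omega+e)$, so it changes by at most a factor $2^r$. Thus $\kappa(C')\le8^r\kappa(C)$.

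To impose one check on a basis, list the basis words that violate it and replace them by the sums of consecutive words in the list. This at most doubles the total weight, so $b(C')\le2^rb(C)$. The proofs of Theorems 1–3 use only the bounds on $\kappa$ and $b$. ∎

## 9 Lower bounds

**Proposition 18.** *Suppose $0<t\le W(C)/2$ and every non-zero word has weight greater than $t$. Then $N(t)=1$ and $N^*(t)\ge|C|^{2t/W(C)}$.*

*Proof.* Write $W=W(C)$. By Jensen's inequality,

$$Z(\beta)\ge\max\{1,|C|\mathrm e^{-\beta W/2}\}\ge\big(|C|\mathrm e^{-\beta W/2}\big)^{2t/W}.$$

Multiplying by $\mathrm e^{\beta t}$ gives the claim. ∎

For asymptotically good codes, this makes $N^*(t)/N(t)$ exponential in $m$. So Theorem 1 needs a hypothesis on the code. Theorem 3(b) needs one as well, unless NP has randomized quasi-polynomial algorithms, because deciding whether $N(t)>1$ is NP-hard for general binary codes [24].

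Even regular codes require a polynomial loss. For the cuts of an $m$-cycle with unit weights and $t<2$, we have $N(t)=1$ and $Z(\beta)\ge\max\{1,\binom m2\mathrm e^{-2\beta}\}$. Hence $N^*(t)\ge\binom m2^{t/2}$. The worst-case ratio for regular codes therefore lies between $\binom m2$ and $m^{O(\log m)}$.
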